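# Dimensionality Reduction below the Subspace Dimension: A Structure Preserving Johnson–Lindenstrauss Lemma and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Known linear reductions that preserve the structure of $K$ subspaces of dimension $d$ need a target dimension linear in $d$ or in $K$. We show that the governing quantity is instead the *overlap* $\lambda$, the norm of the sum of the orthogonal projections onto the subspaces. Our main result is a random linear map into $O(\lambda\varepsilon^{-2}\log(Kd/\eta))$ dimensions that sends each class into a subspace of its own. With probability $1-\eta$ it preserves, within $1\pm\varepsilon$, the length of any given vector and, up to a common scale, its distance to every class. This dimension is optimal for $\eta\le 1/(Kd)$ whenever it is below $d$. We also find a sharp threshold. For every fixed overlap below $2$, the classes can be kept disjoint with a constant margin in $\Theta(\log K)$ dimensions, whatever $d$ is. Above $2$, disjointness can require $\Omega(d)$ dimensions. For $r$-wise independence the threshold is $r/(r-1)$.

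## 1 Introduction

In face recognition and motion segmentation, each class is commonly modeled by a linear subspace, and a new point is assigned to the nearest one. Arpit, Nwogu and Govindaraju [1] observed that a supervised reduction of such data may collapse each class, provided that different classes stay apart. They showed that two disjoint subspaces of any dimension project onto two lines in a plane, and proposed $2K$ projection vectors for $K$ independent subspaces. Independence, however, fails as soon as the class dimensions add up to more than the ambient dimension. Their result also gives no control of lengths, or of points lying off the subspaces. This leaves open when collapsing is possible, and how much geometry can survive it.

The earlier results we know of meet one of two barriers. Random projections [2] preserve distances and principal angles in a union of subspaces [3, 4, 5, 6]. For instance, $O(\varepsilon^{-2}(d+\log K))$ dimensions preserve all principal angles [6]. These maps are injective on each class, so they cannot go below $d$. Designed measurements can go below $d$, but they treat the classes one at a time. Reboredo et al. [7] classify generic subspaces in the low noise limit with $\min(K-1,d+1)$ measurements, and sketching the distance to each class separately takes $O(K\varepsilon^{-2}\log K)$.

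We pass both barriers with a Gaussian map conditioned to send each class into a random subspace. For a suitable covariance, this map is a Johnson–Lindenstrauss embedding that also preserves the distances to all classes (Theorem 1). For example, take $K=d=10\sqrt n$ random subspaces of $\mathbb R^n$, which are far from independent. The bounds above are at least of order $\sqrt n$, while ours is $O(\varepsilon^{-2}\log n)$. We then locate the overlap up to which the classes can be kept apart in a dimension free of $d$ (Theorems 2 and 3), and prove lower bounds on the target dimension (Theorems 4 and 5).

## 2 Preliminaries

Let $S_1,\dots,S_K$ be nonzero subspaces of $\mathbb R^n$. Write $d_i=\dim S_i$, $D=\sum_i d_i$ and $d_{\min}=\min_i d_i$. Let the columns of $B_i$ be an orthonormal basis of $S_i$, and put $\Pi_i=B_iB_i^T$.

**Definition 1 (Overlap).** The *overlap* and the *algebraic overlap* are
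$$\lambda=\Big\|\sum_i\Pi_i\Big\|,\qquad \rho=\max_{U\ne0}\frac{\sum_i\dim(S_i\cap U)}{\dim U},$$
where $U$ ranges over subspaces of $\mathbb R^n$.

Since $\dim(S_i\cap U)\le\operatorname{Tr}(\Pi_i\Pi_U)$, we have $1\le\rho\le\lambda\le K$. The independent subspaces of [1] are exactly the case $\rho=1$. In frame theory, $\lambda$ is called the upper fusion frame bound. For $K\le e^{cn}$ random subspaces of dimension $d\le n/2$, Gaussian singular value bounds give $\lambda=O(1+Kd/n)$ with high probability (compare [8]).

**Definition 2 ($r$-wise independence).** Subspaces are *$r$-wise independent* if the sum of any $r$ of them is direct. For $r=2$ we call them *disjoint*. They have *margin* $\gamma<1$ if the cosine between a vector in one of them and a vector in the sum of $r-1$ others is always at most $\gamma$.

Given the $S_i$, we seek a linear map $\Phi:\mathbb R^n\to\mathbb R^m$ and reduced class models $T_i\supseteq\Phi S_i$. Distances to $T_i$ should reproduce distances to $S_i$, and the $T_i$ should be $r$-wise independent when this is possible.

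We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $\operatorname{tr}$ for the normalized trace. Positive constants $c,C$ may change from line to line. We use Gaussian concentration and Bernstein's inequality in their standard forms [9].

## 3 Proposed Approach

Our main theorem concerns Algorithm 1 of Section 3.1 and is proved in Section 3.2.

**Theorem 1.** *For each $\delta\in(0,1/2]$ there is a constant $C$ with the following property. Let $1\le a<b$ be integers such that $\tau=a/b$ satisfies $\tau\lambda\le1-\delta$. Let $\varepsilon,\eta\in(0,1/2)$, let $g\ge C\varepsilon^{-2}\log(aD/\eta)$ be an integer, and put $m=2bg$. Algorithm 1 returns a linear map $\Phi:\mathbb R^n\to\mathbb R^m$ and subspaces $T_i$ of codimension $\tau m$ such that:*

1. *$\Phi S_i\subseteq T_i$ for all $i$. If $\tau\ge1-1/r$, the $T_i$ are almost surely $r$-wise independent.*
2. *For each $x\in\mathbb R^n$, with probability at least $1-\eta$,*
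$$\|\Phi x\|^2=(1\pm\varepsilon)\|x\|^2,\qquad \operatorname{dist}(\Phi x,T_i)^2=(1\pm\varepsilon)\,\tau\operatorname{dist}(x,S_i)^2\quad\text{for all }i.$$

Geometrically, $\Phi$ keeps lengths and multiplies the sine of the angle from a point to every class by the same factor $\sqrt\tau$. Two choices of $\tau$ are of particular interest.

- The choice $a=1$, $b=\lceil2\lambda\rceil$ applies to every family. It preserves nearest subspace classification, up to a factor $1+O(\varepsilon)$ in distance, in $O(\lambda\varepsilon^{-2}\log(D/\eta))$ dimensions.
- If $\lambda<r/(r-1)$, the choice $a=r-1$, $b=r$ also makes the images of the entire subspaces $r$-wise independent.

If only $N$ given points matter, each $S_i$ can be replaced by the span of their projections onto it. The dimension is then $O(\lambda\varepsilon^{-2}\log(KN))$.

For separation alone, the dependence on the class dimension disappears even for entire subspaces, and $\rho$ can replace $\lambda$.

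**Theorem 2.** *Fix $r\ge2$ and $1\le\rho_0<r/(r-1)$. There are $C$ and $\gamma<1$ such that any $K\ge r$ subspaces with $\rho\le\rho_0$ admit a linear map into at most $C\log(D/d_{\min})$ dimensions whose images are nonzero and $r$-wise independent with margin $\gamma$.*

For equal dimensions the bound is $C\log K$. This order is optimal, because the images contain $K$ unit vectors at mutual distance at least $\sqrt{2-2\gamma}$.

We need two lemmas. The first rests on a theorem of Haagerup and Thorbjørnsen [10, Theorems 3.3 and 7.1]. Let $Y_h$ be independent $g\times g$ matrices with independent $N_{\mathbb C}(0,1/g)$ entries. Let $W=\sum_h a_h\otimes Y_h$, where $\sum a_h^*a_h=\beta I$, $\beta\ge1$, and $\sum a_ha_h^*\preceq I$. Then
$$\mathbb E\exp(\pm tW^*W)\preceq\exp\!\big(\pm(\sqrt\beta\pm1)^2t+(\beta+1)^2t^2/g\big)I\qquad(0\le t\le g/(2\beta)).\tag{1}$$

**Lemma 1.** *Let $\delta\in(0,1/2]$ and $Z=\sum_hc_h\otimes Y_h$, where $\sum c_hc_h^*=I_N$ and $\sum c_h^*c_h\preceq(1-\delta)I$. The expected number of eigenvalues of $ZZ^*$ outside $[\sigma^2,16]$ is at most $CNe^{-cg}$, where $\sigma,c,C>0$ depend only on $\delta$.*

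*Proof.* Apply (1) with $\beta=1/(1-\delta)\le 2$ and $W=\sqrt\beta Z^*$. Put $s=(\sqrt\beta-1)^2$. With $t=sg/36$, the expected number of eigenvalues of $W^*W$ below $s/2$ is at most $Nge^{-s^2g/144}$. With $t=g/4$, the expected number above $12$ is at most $Nge^{-g/2}$. Take $\sigma^2=s/4$. $\square$

The second lemma is a variant of the scaling arguments of Forster [11] and of Bennett, Carbery, Christ and Tao [12].

**Lemma 2.** *If $\lambda_0>\rho$, an invertible change of coordinates makes $\lambda\le\lambda_0$.*

*Proof.* On positive definite matrices consider
$$f(N)=\operatorname{Tr}N-\log\det N+\lambda_0^{-1}\sum_i\log\det(B_i^TNB_i).$$
Take a minimizing sequence, with eigenvalues $\nu_1\le\dots\le\nu_n$, whose orthonormal eigenbases converge. Let $U_j$ be the span of the first $j$ limit vectors. Let $J_i$ be the set of indices $j$ at which $\dim(S_i\cap U_j)$ increases.

In the limit basis, the rows of $B_i$ indexed by $J_i$ form an invertible matrix. By the Cauchy–Binet formula, eventually $\det(B_i^TNB_i)\ge c\prod_{j\in J_i}\nu_j$, with $c>0$ fixed along the sequence. Put $\omega_j=j-\lambda_0^{-1}\sum_i\dim(S_i\cap U_j)$, which is positive. Summation by parts gives
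$$f(N)\ge\nu_n-\omega_n\log\nu_n+\sum_{j<n}\omega_j\log(\nu_{j+1}/\nu_j)-O(1).$$
The eigenvalues therefore stay in a compact subset of $(0,\infty)$, and a minimizer exists. Setting the gradient to zero gives
$$\lambda_0^{-1}\sum_iN^{1/2}B_i(B_i^TNB_i)^{-1}B_i^TN^{1/2}=I-N\preceq I.$$
The summands are the orthogonal projections onto $N^{1/2}S_i$. $\square$

Both theorems use the following random constraints. Let $A_1,\dots,A_K$ be independent $ag\times bg$ matrices with independent $N_{\mathbb C}(0,1/(bg))$ entries, and let $T_i=\ker A_i$. Define
$$L=(B_i^T\otimes A_i)_{i\le K}:\ \mathbb C^n\otimes\mathbb C^{bg}\to\bigoplus_i\mathbb C^{d_i}\otimes\mathbb C^{ag}.$$
A vector $\varphi\in\mathbb C^n\otimes\mathbb C^{bg}$ defines a map
$$\Phi x=(bg)^{-1/2}(x^T\otimes I)\varphi.\tag{2}$$
Then $L\varphi=0$ holds exactly when $\Phi S_i\subseteq T_i$ for all $i$. Moreover,
$$\mathbb E\,LL^*=I,\qquad\mathbb E\,L^*L=\tau\sum_i\Pi_i\otimes I.\tag{3}$$
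Cutting the $A_i$ into $g\times g$ blocks shows that Lemma 1 applies to $L$, with $N=aD$, whenever $\tau\lambda\le1-\delta$.

**Proof of Theorem 2.** Constants here depend on $r$ and $\rho_0$. Fix $\lambda_0$ with $\rho_0<\lambda_0<r/(r-1)$. By Lemma 2 we may assume $\lambda\le\lambda_0$. Fix integers with
$$1-\frac1r<\frac ab<\frac{a+1}b<\frac1{\lambda_0},$$
and take $g=\lceil C\log(D/d_{\min})\rceil$. Note that $D/d_{\min}\ge K$.

The subspace $T_i$ is distributed as the range of a $bg\times(b-a)g$ matrix $\Gamma_i$ with $N_{\mathbb C}(0,1/(bg))$ entries. Since $r(b-a)<b$, Lemma 1 applies to $[\Gamma_{i_1}\cdots\Gamma_{i_r}]^*$ with $\delta=1/b$. Outside an event of probability $CK^re^{-cg}<1/4$, we get
$$\|y_1+\dots+y_r\|\ge\sigma\|y_1\|/4$$
for all distinct $i_1,\dots,i_r$ and all $y_j\in T_{i_j}$. This is the required margin.

It remains to find $\varphi\in\ker L$ that annihilates no class. Append $g$ further independent Gaussian rows to each $A_i$, and let $L'$ be the resulting operator. By Lemma 1,
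$$\mathbb E\dim\ker L'^*\le CDe^{-cg}\le d_{\min}/4.$$
We can therefore fix an outcome with the margin above and with $\dim\ker L'^*<d_{\min}$.

Suppose that every $\varphi\in\ker L$ had $\Phi S_i=0$. The $gd_i$ new rows of $L'$ belonging to class $i$ would vanish on $\ker L$, so they would lie in the row space of $L$. This gives $\dim\ker L'^*\ge gd_i$, a contradiction. Each condition $\Phi S_i=0$ thus defines a proper subspace of $\ker L$, and we choose $\varphi$ outside their union. $\square$

### 3.1 Implementation

Conditioning a Gaussian vector on $L\varphi=0$ removes more variance in directions shared by many classes. We compensate in advance by giving it the inverse covariance
$$M=\Big(I-\tau\sum_i\Pi_i\Big)\otimes I,\qquad \delta I\preceq M\preceq I.$$
This matrix is positive definite exactly when $\tau\lambda<1$.

> **Algorithm 1: Computation of the map $\Phi$**
>
> **Input:** $B_1,\dots,B_K$ and $a,b,g$.
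> 1. Draw the $A_i$ and set $T_i=\ker A_i$.
> 2. Draw an independent standard complex Gaussian vector $\psi\in\mathbb C^n\otimes\mathbb C^{bg}$.
> 3. Set $\varphi=M^{-1/2}P\psi$, where $P$ is the orthogonal projection onto $\ker(LM^{-1/2})$.
>
> **Output:** the $T_i$ and the map $\Phi$ of (2).

Given the $A_i$, the vector $\varphi$ has covariance $R=M^{-1/2}PM^{-1/2}$. This operator depends on the $A_i$ only through the $T_i$, and $0\preceq R\preceq I/\delta$.

For the rest of Section 3, constants depend only on $\delta$, and $g$ is as in Theorem 1. Let $\Omega$ be the event $\sigma^2I\preceq LL^*\preceq16I$. Lemma 1 gives $\Pr(\Omega^c)\le e^{-cg}$. On $\Omega$,
$$R=M^{-1}-M^{-1}L^*(LM^{-1}L^*)^{-1}LM^{-1}.\tag{4}$$

### 3.2 Justification

We must show that the single correction $M$ restores both the lengths and all $K$ distances. We do so by expanding $R$ in Wick products.

For centered jointly Gaussian variables, Wick products satisfy [13, Chapter 3]
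$$Z\,{:}Z_1\cdots Z_q{:}\ =\ {:}ZZ_1\cdots Z_q{:}+\sum_t\mathbb E[ZZ_t]\;{:}\prod_{u\ne t}Z_u{:}\,.\tag{5}$$
The inner product of two Wick products is the sum, over bijections between their factors, of the products of covariances. In particular, different degrees are orthogonal. Wick products of matrices are taken entrywise.

Let $G_h$ be independent $g\times g$ GUE matrices with $\mathbb E[(G_h)_{\alpha\beta}(G_h)_{\alpha'\beta'}]=\delta_{\alpha\beta'}\delta_{\beta\alpha'}/g$. For a random vector write $\|w\|_{L^2}^2=\mathbb E\|w\|^2$. The next estimate comes from the classical genus expansion. It does not depend on the number of matrices or on the dimension of the coefficients.

**Lemma 3.** *Let $0\le j\le q\le\sqrt g$, let $u\in\mathbb C^g$ be a unit vector, and let $z_{\mathbf h}$ be vectors in a Hilbert space, indexed by $\mathbf h=(h_1,\dots,h_q)$. Then*
$$\Big\|\sum_{\mathbf h}z_{\mathbf h}\otimes{:}\operatorname{tr}(G_{h_1}\cdots G_{h_j})\,G_{h_{j+1}}\cdots G_{h_q}{:}\,u\Big\|_{L^2}^2\le\Big(\sum_{\mathbf h}\|z_{\mathbf h}\|^2\Big)\cdot\begin{cases}3,&j=0,\\ 3j/g^2,&j\ge1.\end{cases}$$

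*Proof.* For two such Wick products $W,W'$, unitary invariance makes $\mathbb E\,W^*W'$ a scalar matrix. So it suffices to compute its normalized trace.

Let $\zeta$ be the permutation $(1\cdots j)(0\ \ j{+}1\cdots q)$ of $\{0,\dots,q\}$. Give factor $f$ of $W$ the row index $\alpha_f$ and the column index $\alpha_{\zeta f}$. The dummy factor $0$ records the two outer indices.

Extend a pairing $\pi$ of the factors of $W$ and $W'$ by $\pi(0)=0$. It determines the indices of $W'$ from those of $W$. These indices are consistent exactly when $\alpha$ is constant on the cycles of $\kappa=\pi^{-1}\zeta\pi\zeta^{-1}$. The left side of the lemma therefore equals $\sum_\pi\omega_\pi\sum_{\mathbf h}\langle z_{\mathbf h},z_{\mathbf h\circ\pi^{-1}}\rangle$, where
$$\omega_\pi=g^{\operatorname{cyc}(\kappa)-q-1}\ \ (j=0),\qquad\omega_\pi=g^{-2}g^{\operatorname{cyc}(\kappa)-q-1}\ \ (j\ge1).$$

Each inner sum has modulus at most $\sum\|z_{\mathbf h}\|^2$. A permutation that fixes $0$ and commutes with $\zeta$ is a rotation of $(1\cdots j)$. Hence each $\kappa$ arises from at most $\max(j,1)$ pairings. Finally, summing over all permutations $\kappa$,
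$$\sum_\kappa g^{\operatorname{cyc}(\kappa)-q-1}=\prod_{i=0}^q(1+i/g)\le e^{q^2/g}<3.\qquad\square$$

**Proposition 1.** *Let $x\in\mathbb R^n$ be a unit vector and $e$ a coordinate vector. Suppose that $\xi=x\otimes e$, or that $\xi=x\otimes A_i^*e$ with $x\perp S_i$. Then $|\mathbb E\langle\xi,R\xi\rangle-1|\le C/g$.*

*Proof.* In both cases $\mathbb E\|\xi\|^2=1$, $\mathbb E\|\xi\|^4\le2$ and $\mathbb E\,L\xi=0$. In the second case the last identity holds because the only block of $\mathbb E\,L\xi$ that could be nonzero is $B_i^Tx\otimes e=0$.

*Step 1: a three-term recurrence.* Writing each Gaussian block in terms of two GUE matrices gives
$$X:=\begin{pmatrix}0&L^*\\L&0\end{pmatrix}=\sum_hs_h\otimes G_h,\qquad \Lambda:=\sum_hs_h^2\otimes I=\begin{pmatrix}I-M&0\\0&I\end{pmatrix}.$$
The $s_h$ are Hermitian and exchange the two summands, and the formula for $\Lambda$ is (3).

The vector $\xi$ has the form $y\otimes u$ or $\sum_hy_h\otimes G_hu$, where $u$ is a unit vector and the squared norms of the coefficients sum to $1$. Let $o\in\{0,1\}$ be its degree. Define
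$$w_q={:}X^q\xi{:}=\sum_{\mathbf h}y_{\mathbf h}\otimes{:}G_{h_1}\cdots G_{h_{q+o}}{:}\,u,$$
where $y_{\mathbf h}$ is $s_{h_1}\cdots s_{h_q}$ applied to the corresponding coefficient of $\xi$. Put $\theta=1-\delta$. Every second application of an $s_h$, beginning with the first, acts on the summand where $\Lambda\preceq\theta I$. Hence $\sum\|y_{\mathbf h}\|^2\le\theta^{q/2}$.

Now apply (5) to $Xw_q$. Contracting the new factor with factor $t$ gives
$$\sum_{\mathbf h}s_{h_t}y_{\mathbf h}\otimes{:}\operatorname{tr}(G_{h_1}\cdots G_{h_{t-1}})\,G_{h_{t+1}}\cdots G_{h_{q+o}}{:}\,u.\tag{6}$$
For $t=1$ and $q\ge1$ this equals $\Lambda w_{q-1}$. For $q=0$ the only possible contraction is $\mathbb E\,L\xi=0$. Thus, with $w_{-1}=0$,
$$Xw_q=w_{q+1}+\Lambda w_{q-1}+\Delta_q,\tag{7}$$
where $\Delta_q$ is the sum of the at most $q$ terms (6) with $t\ge2$.

Since $\|\Lambda\|\le1$, we have $\|\sum_hs_hv_h\|^2\le\sum_h\|v_h\|^2$ for all vectors $v_h$. Use this to sum over $h_t$ in (6), and then apply Lemma 3. For $q+1\le\sqrt g$ we obtain
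$$\|w_q\|_{L^2}\le2\theta^{q/4},\qquad\|\Delta_q\|_{L^2}\le2q^{3/2}\theta^{q/4}/g.\tag{8}$$

*Step 2: an approximate formula for $R\xi$.* Let $p$ be the largest integer with $2p+2\le\sqrt g$. Set
$$v=\sum_{q=0}^p(-1)^qw_{2q},\qquad z=\sum_{q=1}^p(-1)^qw_{2q-1}.$$
The recurrence (7) telescopes to
$$Lv=(-1)^pw_{2p+1}+\sum_{q=0}^p(-1)^q\Delta_{2q},$$
$$L^*z=Mv-\xi+(-1)^p(I-M)w_{2p}+\sum_{q=1}^p(-1)^q\Delta_{2q-1}.$$
By (8), $\|v\|_{L^2}\le C$, while $Lv$ and $Mv-\xi-L^*z$ have $L^2$ norm at most $C/g$. On $\Omega$, formula (4) and $RL^*=0$ give
$$v-R\xi=R(Mv-\xi-L^*z)+M^{-1}L^*(LM^{-1}L^*)^{-1}Lv.$$
Therefore $\|(v-R\xi)1_\Omega\|_{L^2}\le C/g$.

*Step 3: the expectation.* Orthogonality of different degrees gives $\mathbb E\langle\xi,v\rangle=\mathbb E\|\xi\|^2=1$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\langle\xi,R\xi-v\rangle|\le \frac Cg+\|\xi1_{\Omega^c}\|_{L^2}\|R\xi-v\|_{L^2}\le\frac Cg+C\Pr(\Omega^c)^{1/4}\le\frac{C'}g.\qquad\square$$

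**Proof of Theorem 1.** The inclusions hold because $L\varphi=0$. The $T_i$ are independent uniformly random complex subspaces of relative dimension $1-\tau$. This gives part 1.

For part 2, let $Q_i$ be the orthogonal projection onto $T_i^\perp$. Since $Q_i\Phi\Pi_i=0$, it suffices to prove the $i$th distance estimate for a unit vector $x\perp S_i$. For the length estimate, let $x$ be any unit vector. Put $R_x=(x^T\otimes I)R(x\otimes I)$ and
$$f_0=\frac{\operatorname{Tr}R_x}{bg},\qquad f_i=\frac{\operatorname{Tr}(Q_iR_x)}{ag}.$$
Given $A=(A_1,\dots,A_K)$, these are the means of $\|\Phi x\|^2$ and $\|Q_i\Phi x\|^2/\tau$.

*Expectation.* Averaging the first case of Proposition 1 over $e$ gives $\mathbb Ef_0=1\pm C/g$. By unitary invariance, $\mathbb E[A_i^*A_i\mid T_1,\dots,T_K]=Q_i$. Since $R$ is a function of the $T_j$, we get $\mathbb Ef_i=\mathbb E\operatorname{Tr}(A_iR_xA_i^*)/(ag)$. The second case of Proposition 1 shows that this is also $1\pm C/g$.

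*Concentration in $A$.* Each $f\in\{f_0,f_i\}$ takes values in $[0,1/\delta]$. The map $A\mapsto L$ is $1$-Lipschitz from the Frobenius norm to the operator norm. On $\Omega$ we have $\|A_i\|\le\|L\|\le4$, and both $A_iA_i^*$ and $LM^{-1}L^*$ are at least $\sigma^2I$. Formula (4), the formula $Q_i=A_i^*(A_iA_i^*)^{-1}A_i$ and the resolvent identity then show that $f|_\Omega$ is $C$-Lipschitz.

Extend $f|_\Omega$ to a $C$-Lipschitz function with values in $[0,1/\delta]$. Its mean differs from $\mathbb Ef$ by at most $e^{-cg}/\delta$. The entries of $A$ have variance $1/(bg)$, so Gaussian concentration gives $|f-1|\le\varepsilon/2$ outside probability $Ce^{-c\varepsilon^2g}$.

*Concentration in $\psi$.* Given $A$, the variables $\|\Phi x\|^2$ and $\|Q_i\Phi x\|^2/\tau$ are weighted sums of $k$ independent unit exponentials, with $k=bg$ and $k=ag$ respectively. The weights are at most $1/(\delta k)$. By Bernstein's inequality, each variable is within $\varepsilon/2$ of its conditional mean outside probability $2e^{-c\varepsilon^2g}$.

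A union bound over the $K+1\le2D$ estimates completes the proof. $\square$

### 3.3 Complexity

Forming the $n\times n$ factor of $M^{-1/2}$ takes $O(n^2D+n^3)$ operations. Step 3 of the algorithm solves one linear system with matrix $LM^{-1}L^*$, whose condition number on $\Omega$ is at most $16/(\delta\sigma^2)$. Conjugate gradients therefore reach relative error $2^{-t}$ in $O(t)$ iterations. Each iteration costs $O(m(n^2+nD+mD))$ operations.

## 4 Optimality Analysis

### 4.1 The threshold

We use a dimension count familiar from quiver representations [14] and interference alignment [15].

**Lemma 4.** *Almost every family of $K$ subspaces of dimension $d$ in $\mathbb R^n$ has the following property. If $\Phi$ has rank $m<d$ and $k_i=m-\dim\Phi S_i$, then $(d-m)\sum_ik_i\le mn$.*

*Proof.* The $k_i$ depend on $\Phi$ only through its kernel, which ranges over a Grassmannian of dimension $m(n-m)$. For a fixed kernel, the condition $\dim\Phi S_i=m-k_i$ prescribes the rank of an $m\times d$ matrix, and has codimension $k_i(d-m+k_i)$. So if $\sum k_i(d-m+k_i)>m(n-m)$, the families admitting such a $\Phi$ form a semialgebraic set of positive codimension. There are finitely many choices of $m$ and the $k_i$. $\square$

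**Theorem 3.** *Let $\lambda_0>r/(r-1)$. There is $c>0$ such that, for all large $K$ and every $d$, there are $K$ subspaces of dimension $d$ with the following properties. They are $r$-wise independent, they have $\rho\le\lambda\le\lambda_0$, and every nonzero linear map with $r$-wise independent images has rank at least $cd$.*

*Proof.* Fix $\lambda_1$ with $r/(r-1)<\lambda_1<\lambda_0$, and put $n_0=\lfloor K/\lambda_1\rfloor$. For large $K$ we have $n_0\ge r$ and $\lambda_1\le K/n_0<\lambda_0$. There are unit vectors $u_i\in\mathbb R^{n_0}$ with $\sum u_iu_i^T=(K/n_0)I$ [16]. The subspaces $u_i\otimes\mathbb R^d$ have overlap $K/n_0$. A small generic perturbation of them has $\lambda\le\lambda_0$, is $r$-wise independent, and satisfies Lemma 4 with $n=n_0d$.

Suppose that $\Phi$ has rank $0<m<d$ and $r$-wise independent images. Averaging over $r$-tuples gives $\sum\dim\Phi S_i\le Km/r$, so $\sum k_i\ge(1-1/r)Km$. Lemma 4 then yields
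$$m\ge\Big(1-\frac r{(r-1)\lambda_1}\Big)d.\qquad\square$$

A generic map into $rd$ dimensions preserves $r$-wise independence. Above the threshold, the worst case dimension is therefore $\Theta(d)$.

### 4.2 The target dimension

We use the following result of Kane, Meka and Nelson [17]. If $F:\mathbb R^N\to\mathbb R^k$ is linear, $N>2k$, and $\varepsilon$ is sufficiently small, then a uniformly random unit vector $x$ satisfies
$$\Pr\big(\big|\|Fx\|^2-1\big|>\varepsilon\big)\ge e^{-C(\varepsilon^2k+1)}.\tag{9}$$

**Theorem 4.** *There is an absolute $c>0$ such that, for all integers $\lambda_0,d\ge1$ and $n_0\ge2$, some $K=\lambda_0n_0$ subspaces of dimension d with $\lambda_0\le\lambda\le\lambda_0+1$ have the following property. Let $\varepsilon,\eta\le c$ and $s>0$. Suppose that a random linear map $\Phi$ into $\mathbb R^m$ and random subspaces $T_i\supseteq\Phi S_i$ satisfy*
$$\operatorname{dist}(\Phi x,T_i)^2=(1\pm\varepsilon)\,s\operatorname{dist}(x,S_i)^2$$
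*with probability at least $1-\eta$, for each $x$ and $i$. Then $m\ge c\min\{d,\ \lambda\varepsilon^{-2}\log(1/\eta)\}$.*

*Proof.* Split $\mathbb R^{n_0d}$ into $n_0$ orthogonal subspaces of dimension $d$. Repeat each one $\lambda_0$ times and perturb generically.

Assume $m<d/2$. By Lemma 4, every outcome has $\sum k_i\le2mn_0$. At least half of the classes thus have $k_i\le4m/\lambda_0$. With $Q_i$ the projection onto $T_i^\perp$, the map $s^{-1/2}Q_i\Phi$ has rank at most $k_i$. Also $\dim S_i^\perp\ge d>2k_i$.

Choose $i$ uniformly, and then a uniform unit vector $x\in S_i^\perp$. Averaging (9) over the outcomes gives $\eta\ge\frac12e^{-C(4\varepsilon^2m/\lambda_0+1)}$, which is the claim. $\square$

A plain Gaussian map achieves this distance guarantee in $d+O(\varepsilon^{-2}\log(1/\eta))$ dimensions. So for $\eta\le1/D$ and $d\ge\varepsilon^{-2}\log(1/\eta)$, Theorems 1 and 4 determine the worst case dimension:
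$$\Theta\big(\min\{d,\ \lambda\varepsilon^{-2}\log(1/\eta)\}\big).$$

Without a margin, any number of independent subspaces can be sent onto distinct lines in a plane. Our last theorem shows that no fixed dimension suffices once $\rho$ may exceed $1$: the worst case needs $\Omega(\sqrt{\log K})$ dimensions even with no margin.

**Theorem 5.** *For each $\rho_0>1$ there is $C$ such that, for every $m\ge2$, some family of at most $e^{Cm^2}$ subspaces of equal dimension has $\rho\le\rho_0$ and admits no linear map into $\mathbb R^m$ with nonzero disjoint images.*

*Proof. Step 1: projections with a scalar sum.* Fix a large integer $j$. Put $k=jm+1$ and $\ell=jm+j+1$, so that $k(m+1)=m\ell+1$. Let $\mathcal P$ be the space of polynomial maps $\beta:(\mathbb R^m)^k\to\mathbb R^m$ that are homogeneous of degree $m+1$ in each argument and satisfy
$$\beta(Uh_1,\dots,Uh_k)=(\det U)^\ell\,U\beta(h_1,\dots,h_k)\qquad(U\in GL_m).\tag{10}$$
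Its dimension $q$ is at most $m4^{mk}$.

Make monomials orthogonal with $\|h^\alpha\|^2=\alpha!$, so that differentiation is adjoint to multiplication. Define
$$P_i\beta=h_i\operatorname{div}_{h_i}\beta/(2m).$$
This operator preserves $\mathcal P$ and is self-adjoint. It is idempotent by Euler's identity. Differentiate (10) at $U=I$ in the direction of the matrix unit $E_{ts}$, take component $t$, and sum over $t$. This gives the Casimir identity
$$\sum_iP_i=\mu I,\qquad\mu=\frac{\ell+m}{2m}>\frac{j+1}2.$$
We choose $j$, depending only on $\rho_0$, so that $\mu/(\mu-1)\le\rho_0$.

*Step 2: the subspaces.* Let $\beta_1,\dots,\beta_q$ be an orthonormal basis of $\mathcal P$. Let $V$ be the quotient of $\mathbb Rx\oplus\bigoplus_i(P_i\mathcal P)^q$ by the relations
$$\Big(-\sum_\alpha\langle\nu_\alpha,\beta_\alpha\rangle x,\ P_1\nu,\dots,P_k\nu\Big),\qquad\nu\in\mathcal P^q.$$
Since $\mu>1$, no nonzero relation is supported in one summand. The summands therefore embed in $V$ as subspaces $S_0=\mathbb Rx,S_1,\dots,S_k$.

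For a subspace $U\subseteq V$ put $D_U=\sum_{i\ge0}\dim(S_i\cap U)$. The relations among the $S_i\cap U$ correspond to a subspace $N\subseteq\mathcal P^q$ with $\dim N\ge D_U-\dim U$. Also
$$\mu\dim N=\sum_i\operatorname{Tr}(P_i\Pi_N)\le\sum_i\dim P_iN\le D_U.$$
Hence $\rho\le\mu/(\mu-1)\le\rho_0$.

*Step 3: the vector $x$ is annihilated.* Suppose that $\Phi:V\to\mathbb R^m$ gives $S_1,\dots,S_k$ nonzero disjoint images. The spaces $(\Phi S_i)^\perp$ are nonzero, and any two of them span $\mathbb R^m$. By Rado's theorem [18], subspaces have linearly independent representatives whenever every $t$ of them span at least $t$ dimensions. So for generic $h_i\in(\Phi S_i)^\perp$, any $m$ of the $h_i$ are independent.

Let $E:\mathcal P\to\mathbb R^m$ be evaluation at this tuple. We claim that $E$ is onto. List the indices cyclically, starting from $i+1$, for $m+1$ rounds, and omit the final $i$. Cut the list into $\ell$ blocks of length $m$, and let $F_i$ be the product of the corresponding determinants. Then $h_iF_i\in\mathcal P$, and $F_i$ is nonzero at our tuple. The range of $E$ thus contains every $h_i$, which proves the claim.

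Fix $\alpha$, and let $\Phi_i$ be the restriction of $\Phi$ to the $\alpha$th copy of $P_i\mathcal P$. The relations give
$$\sum_i\Phi_iP_i\beta=\langle\beta,\beta_\alpha\rangle\Phi x\qquad(\beta\in\mathcal P).$$
Take the Frobenius inner product of this operator identity with $E$. The range of $EP_i$ lies in $\mathbb Rh_i$, which is orthogonal to the range of $\Phi_i$. The left side therefore contributes zero, and $\langle\Phi x,E\beta_\alpha\rangle=0$. This holds for every $\alpha$, so $\Phi x=0$.

*Step 4: equal dimensions.* By symmetry, $S_1,\dots,S_k$ have a common dimension $d\le q^2$. Take the direct sum of $d$ copies of $V$. Regard all $dk$ copies of $S_1,\dots,S_k$ as separate classes, and let the copies of $x$ span one more class. The calculation in Step 2 applies unchanged, with $dk$ projections summing to $\mu I$. By Step 3, any map giving the first $dk$ classes nonzero disjoint images annihilates the last class. The number of classes is $dk+1\le e^{Cm^2}$. $\square$

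The family in Step 2 has only $O(m)$ classes. Together with Lemma 2, it shows that $D$ cannot be replaced by $K$ inside the logarithm in Theorem 1.

## 5 Conclusion

The collapse observed in [1] extends well beyond independent subspaces, and it is compatible with Johnson–Lindenstrauss guarantees. Distances to all classes can be preserved in a dimension that is linear in the overlap and logarithmic in the number and dimension of the classes. The linear dependence on the overlap is necessary. For $r$-wise independence with a constant margin, the worst case dimension jumps from $\Theta(\log K)$ to $\Theta(d)$ at overlap $r/(r-1)$.

Two cases remain open. We have not treated overlap exactly $r/(r-1)$. When no margin is required and the overlap lies strictly between $1$ and the threshold, our bounds leave a gap between $\sqrt{\log K}$ and $\log K$.
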